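\documentclass{siamltex}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{pro}{Proposition}[section]
\newtheorem{them}[pro]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{Generalized Benders Decomposition for MINLPs with Vector Conic Constraint and Unbounded Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite termination of generalized Benders decomposition for mixed-integer nonlinear programming problems (MINLPs) with a conic constraint in a Banach space. The convergence theorem of Wei and Ali assumes compact domains, the Slater condition and locally bounded multipliers. We give a rule for selecting the cuts under which none of these is needed to reach an $\varepsilon$-feasible and $\varepsilon$-optimal point. The problem may also contain $p$ unbounded integer variables on which the data depend convexly. If the data are $M$-Lipschitz in these variables and $p$ is fixed, they enlarge the bound on the number of master problems by a factor $O(\lceil M/\varepsilon\rceil^{p(p-1)/2})$, whatever the size of the feasible set or of its solutions. Under the hypotheses of Wei and Ali we obtain an exactly feasible solution.
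\end{abstract}

\noindent {\bf Key words.} {\it Generalized Benders decomposition; MINLP; Unbounded integer variables; Duality; Diophantine approximation}

\noindent {\bf AMS subject classifications.} {\it 90C11, 90C25, 90C60}

\section{Introduction}

Many optimization models combine continuous decisions with integer ones, and the integer decisions do not always come with natural bounds. Let $E, Z$ be Banach spaces and let $K\subset Z$ be a closed convex cone, with $\zeta_1\preceq_K\zeta_2$ meaning $\zeta_2-\zeta_1\in K$. We are concerned with the problem
\begin{equation}\label{vop}
{\rm (VOP)} \left \{
\begin{array}l
\mathop{\rm minimize}\limits_{x,\, y} \ \ \  f(x, y)\\
 {\rm subject\ to}\ \  g(x, y)\preceq_K 0,\ \ x\in X,\ y\in Y,
\end{array}
\right.
\end{equation}
where $X\subset E$ is nonempty and convex, $f(\cdot,y)$ is convex and $g(\cdot,y):X\to Z$ is $K$-convex. Its optimal value is written $v^*$. Fixing $y$ gives a convex problem $P(y)$ with optimal value $v(y)$.

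Benders \cite{B} and Geoffrion \cite{Ge} solve such problems by alternating between $P(y)$ and a master problem in $y$, whose constraints (cuts) are built from Lagrange multipliers. Geoffrion proved finite $\varepsilon$-convergence for compact $Y$, and Hogan \cite{Ho} placed this result in a general theory of cutting planes. Wei and Ali \cite{WA} carried the method over to (VOP). Their main result \cite[Theorem 4.4]{WA} asserts finite $\varepsilon$-termination when $X$ and $Y$ are compact, $f$ and $g$ are continuous, every feasible $P(y)$ has a Slater point, and the optimal multipliers are locally bounded. (It also needs some restriction on the feasibility cuts; see Remark 4.2.)

Later work has supplied iteration bounds and weakened the constraint qualification. Zhang and Sun \cite{ZS} and Lan \cite{La} bound the iterations of nested Benders methods by covering numbers of a compact state set. For a set of diameter $R$ in $\R^p$ and Lipschitz constant $M$ this gives $O((MR/\varepsilon)^p)$. For outer approximation with finite $Y$, Lubin et al.\ \cite{LY} rely on conic strong duality, and Tamm and Kronqvist \cite{TK} need a constraint qualification only at optimal $y$. The centerpoint method of \cite{BJ} also works in a given box. Thus boundedness of the integer variables is common to all these results. For the procedure of \cite{WA} it cannot be dropped, even when $Y=\ZZ$ (Example 4.1). Unbounded convex semialgebraic integer programs can be solved by lattice algorithms \cite{KP}, but we know of no termination theorem for Benders decomposition that covers general convex data and unbounded integer variables.

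Our aim is to prove such a theorem. We take $Y=T\times\ZZ^p$. The set $T$ is totally bounded and no convexity is assumed along it, so that the setting of \cite{WA} is contained in the case $p=0$. The cuts have the same form as in \cite{WA}, but their multipliers come from a different convex subproblem, which measures violation against the {\it width} of a level set. Theorem 4.2 shows that the algorithm terminates with no compactness of $X$ or $Y$, no constraint qualification and no assumption on multipliers. If the problem is feasible and the data are $M$-Lipschitz in the integer variables, the number of master problems is at most
$$
\Big(1+N_T(\varepsilon/8)\,(9p)^p\lceil 8M/\varepsilon\rceil^{p(p-1)/2}\Big)\Big(6+2\log_2\Big(1+\frac{v^*-\alpha_0}{\varepsilon}\Big)\Big),
$$
where $N_T$ is the packing number of $T$ and $\alpha_0$ is an initial lower bound. No diameter of the integer domain appears, and the master may return any of its solutions. The output satisfies the constraint up to $\varepsilon$, which is unavoidable in this generality (Example 4.1). Theorem 4.3 gives exact feasibility under hypotheses weaker than those of \cite{WA}.

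Several ingredients are borrowed. Normalized multipliers are used by Fischetti, Salvagnin and Zanette \cite{FS}, and deepest cuts by Hosseini and Turner \cite{HT}. The packing argument in $T$ is the usual one (cf.\ \cite{La,ZS}). Dirichlet's theorem is applied along half-lines of convex sets by Basu et al.\ \cite{BC} and by Kocuk and Mor\'an \cite{KM}; we apply it along segments to get a uniform estimate. Polyhedral certificates for convex integer programs are known to exist \cite{BO,BC}, and our question is whether the Benders iteration reaches a certificate and how soon. The proof of Proposition 3.2 adapts Dudley's method \cite{Du} for approximating convex bodies, whose adaptive versions go back to Kamenev \cite{Ka}.

Section 2 collects the classical facts that we use. Section 3 develops the duality results on which the cut selection rests. Section 4 contains the algorithm, the convergence theorems and examples showing their limits. Section 5 concludes.

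\section{Preliminaries}

Let $Z^*$ be the dual space of $Z$ and $K^+:=\{u^*\in Z^*:\langle u^*,\zeta\rangle\geq0\ \forall \zeta\in K\}$. The interior of $K$ may be empty. A mapping $g$ on a convex set is {\it $K$-convex} if $g(sx_1+(1-s)x_2)\preceq_K sg(x_1)+(1-s)g(x_2)$ for all $x_1,x_2$ and $s\in[0,1]$. In that case $\langle u^*,g(\cdot)\rangle$ is convex for each $u^*\in K^+$. The separation theorem gives
\begin{equation}\label{dist}
\dist(\zeta,-K)=\max\{\langle u^*,\zeta\rangle: u^*\in K^+,\ \|u^*\|\leq1\}.
\end{equation}
We equip $\R\times Z$ with the norm $\max\{|s|,\|\zeta\|\}$ and write $d_H$ for the Hausdorff distance between its nonempty subsets. We adopt the conventions $0\cdot\infty=0$, $0^0=1$ and $\R^0=\ZZ^0=\{0\}$.

Three classical theorems are needed.

{\it Minimax theorem} \cite{Fa}. Let $B$ be a nonempty compact convex subset of a Hausdorff topological vector space and $W$ a nonempty convex set. If $\Gamma:B\times W\to\R$ is concave and continuous in the first variable and convex in the second, then $\max_B\inf_W\Gamma=\inf_W\max_B\Gamma$.

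{\it Dirichlet's theorem} \cite{Sc}. For $\xi\in\R^p$ and an integer $n\geq1$ there are $q\in\{1,\dots,n^p\}$ and $k\in\ZZ^p$ with $\|q\xi-k\|_\infty\leq1/n$.

{\it John's theorem} \cite{Jo}. For every norm $w$ on a real space of dimension $m\geq 1$ there is a Euclidean norm $|\cdot|$ with $|a|\leq w(a)\leq\sqrt m\,|a|$ for all $a$.

\section{Duality for convex sets and conic systems}

This section introduces the depth of a point with respect to a convex set, which may be unbounded. We show that only boundedly many deep cuts can be made in succession, and that an integer point of small depth can be rounded to an almost feasible integer point. We then realize the cuts by Lagrange multipliers.

Let $C\subset\R^p$ be nonempty, open and convex. Put
$$
h(a):=\sup_{c\in C}\langle a,c\rangle,\qquad w(a):=h(a)+h(-a),\qquad H:=\{a\in\R^p:w(a)<+\infty\}.
$$
Then $H$ is a linear subspace, the {\it width} $w$ is a norm on $H$, and $h$ is finite and continuous on $H$.

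{\bf Definition 3.1.} The {\it depth} of $z\in\R^p$ with respect to $C$ is
\begin{equation}\label{depth}
\tau_C(z):=\max\{\langle a,z\rangle-h(a): a\in H,\ w(a)\leq1\}\in[0,+\infty).
\end{equation}
If $\tau_C(z)>0$, a maximizer is called a {\it deepest direction} at $z$. By homogeneity it satisfies $w(a)=1$.

The first proposition identifies the problem dual to \eqref{depth}.

\begin{pro}
Let $z\in\R^p$ and $\tau\in(0,1]$.

{\rm(i)} If $\tau_C(z)<\tau$, then $z\in C+\tau(C-C)$.

{\rm(ii)} If $z\in C+\tau(C-C)$, then $\tau_C(z)\leq\tau$, and there is $\xi\in\R^p$ with $z+s\xi\in C$ for all $s\in[\tau,1]$.
\end{pro}

{\bf Proof.} The set $C+\tau(C-C)=(1+\tau)C-\tau C$ is open and convex, and its support function is $h+\tau w$. If $z$ lies outside it, some $a\neq0$ satisfies $\langle a,z\rangle\geq h(a)+\tau w(a)$. Then $a\in H$ and $\tau_C(z)\geq\tau$. This proves (i).

If $z$ lies in the set, the support function gives $\tau_C(z)\leq\tau$. Write $z=(1+\tau)c-\tau c'$ with $c,c'\in C$ and put $\xi:=c'-z$. Then $z+\frac{\tau}{1+\tau}\xi=c$ and $z+\xi=c'$, so (ii) follows by convexity. $\Box$

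The next bound does not depend on $C$, and the points $z_k$ in it may be arbitrarily far away.

\begin{pro}
Let $p\geq1$ and $\tau\in(0,1]$. Let $z_1,\dots,z_N\in\R^p$ have depths at least $\tau$ and deepest directions $a_1,\dots,a_N$. If $\langle a_j,z_k\rangle\leq h(a_j)$ for all $j<k$, then
$$
N\leq(9p)^p\,\tau^{-(p-1)/2}.
$$
\end{pro}

{\bf Proof.} We may assume $N\geq1$, so that $m:=\dim H\geq1$. Take an inner product $(\cdot,\cdot)$ on $H$ whose norm satisfies $|a|\leq w(a)\leq\sqrt m|a|$. Define the linear map $\pi:\R^p\to H$ by $(a,\pi z)=\langle a,z\rangle$ for all $a\in H$. The convex set $G:=\overline{\pi(C)}$ has support function $h$ on $H$. Hence it is compact and has diameter at most $\sqrt m$.

Put $\tau_k:=\tau_C(z_k)$. Since $(a,\pi z_k)\leq h(a)+\tau_kw(a)$ for all $a\in H$, the point $\pi z_k$ lies in $(1+\tau_k)G-\tau_kG$. Write
$$
\pi z_k=c_k+\tau_k(c_k-c_k'),\qquad c_k,c_k'\in G.
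$$
We have $(a_k,c_k)\leq h(a_k)$, $(a_k,c_k-c_k')\leq1$ and $(a_k,\pi z_k)=h(a_k)+\tau_k$. So both inequalities are equalities. Thus $\nu_k:=a_k/|a_k|$ is an outer unit normal of $G$ at $c_k$, and $(\nu_k,\pi z_k-c_k)\geq\tau_k$ because $|a_k|\leq1$.

Let $j<k$. The hypothesis gives $(\nu_j,\pi z_k-c_j)\leq0$. Using also $(\nu_k,c_j-c_k)\leq0$, we get
\begin{eqnarray*}
\tau_k&\leq&(\nu_k-\nu_j,\pi z_k-c_k)+(\nu_j,c_j-c_k)\\
&\leq&\sqrt m\,\tau_k|\nu_j-\nu_k|+(\nu_j-\nu_k,c_j-c_k).
\end{eqnarray*}
The last inner product, call it $J$, is nonnegative. It follows that $|\nu_j-\nu_k|\geq1/(2\sqrt m)$ or $J\geq\tau/2$. The points $q_k:=c_k+\nu_k$ satisfy $|q_j-q_k|^2\geq\max\{|\nu_j-\nu_k|^2,4J\}$. Their mutual distances are therefore at least $\theta:=\sqrt\tau/(2\sqrt m)$.

Let $U$ be the closed Euclidean unit ball of $H$. The set $G+U$ lies in a ball of radius $2\sqrt m$. Let $q_k'$ be the point where the ray $q_k+\R_+\nu_k$ leaves this ball. The nearest-point map onto $G+U$ is nonexpansive and sends $q_k'$ to $q_k$, so the $q_k'$ also have mutual distances at least $\theta$. The open balls of radius $\theta/2$ around them are disjoint and lie in the shell with radii $2\sqrt m\pm\theta/2$. Comparing volumes,
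$$
N\leq\Big(\frac{8m}{\sqrt\tau}+1\Big)^m-\Big(\frac{8m}{\sqrt\tau}-1\Big)^m\leq2m\Big(\frac{9m}{\sqrt\tau}\Big)^{m-1}\leq(9p)^p\tau^{-(p-1)/2}.\quad\Box
$$

We turn to rounding. Let $\varphi:\R^p\to[0,+\infty)$ be convex, let $\sigma>0$, and suppose that $C:=\{\varphi<\sigma\}$ is nonempty. For an integer $n\geq1$ put
$$
C_n:=\{z\in\R^p:\varphi(z+e)<2\sigma\ \ \forall e\in[-1/n,1/n]^p\}.
$$
Only the vertices $e$ of the cube need to be checked. The sets $C_n$ are open, convex and increasing, and their union is $\{\varphi<2\sigma\}$. Consider the convex feasibility problem
$$
{\rm R}(z,n):\qquad {\rm find}\ \xi\in\R^p\ {\rm with}\ \ z+n^{-p}\xi\in C_n\ \ {\rm and}\ \ z+\xi\in C_n.
$$

\begin{pro}
{\rm(i)} If $z\in\ZZ^p$, every solution of ${\rm R}(z,n)$ yields a point $z'\in\ZZ^p$ with $\varphi(z')<2\sigma$.

{\rm(ii)} Let $Q\geq1$ be an integer such that $\varphi(z+e)\leq\varphi(z)+\sigma$ for all $z\in\R^p$ and $\|e\|_\infty\leq1/Q$. Then ${\rm R}(z,Q)$ is solvable whenever $\tau_C(z)<Q^{-p}$.

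{\rm(iii)} With no further hypothesis on $\varphi$, there are $n\geq1$ and $\tau_0\in(0,n^{-p}]$ such that ${\rm R}(z,n)$ is solvable whenever $\tau_C(z)<\tau_0$.
\end{pro}

{\bf Proof.} (i) Let $\xi$ be a solution. Dirichlet's theorem gives $q\in\{1,\dots,n^p\}$ and $k\in\ZZ^p$ with $\|qn^{-p}\xi-k\|_\infty\leq1/n$; they can be found by trying each $q$. By convexity $z+qn^{-p}\xi\in C_n$. Hence $z':=z+k$ satisfies $\varphi(z')<2\sigma$.

(ii) The hypothesis gives $C\subset C_Q$. Apply Proposition 3.1 with $\tau=Q^{-p}$.

(iii) Let $\pi$ now be the orthogonal projection of $\R^p$ onto $H$, and let $G:=\overline{\pi(C)}$, a compact set. The function $\psi(c):=\inf\{\varphi(z):\pi z=c\}$ is finite and convex on $H$, hence continuous. Therefore
$$
G\subset\{\psi\leq\sigma\}\subset\pi(\{\varphi<2\sigma\})=\bigcup_n\pi(C_n).
$$
The sets $\pi(C_n)$ are open in $H$ and increasing. Fix $c_0\in C$, and take $n$ so large that $G\subset\pi(C_n)$ and $c_0+[-2/n,2/n]^p\subset C$. The second inclusion gives $\frac12(c_0+C)\subset C_n$, so $\frac12(C-C)\subset C_n-C_n$.

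Next, $H^\perp\subset C-C$. Indeed, if $e\notin C-C$, then $\langle a,e\rangle\geq w(a)>0$ for some $a\neq0$, so $a\in H$ and $e\notin H^\perp$. Since $H^\perp$ is a subspace, we conclude that $H^\perp\subset n^{-p}(C_n-C_n)$.

By compactness choose $\tau_0\in(0,n^{-p}]$ with $G+\tau_0(G-G)\subset\pi(C_n)$. If $\tau_C(z)<\tau_0$, Proposition 3.1(i) gives $\pi z\in\pi(C_n)$. Hence
$$
z\in C_n+H^\perp\subset C_n+n^{-p}(C_n-C_n),
$$
and Proposition 3.1(ii), applied to $C_n$, solves ${\rm R}(z,n)$. $\Box$

Finally we pass to conic systems. Let $f:X\times\R^p\to\R$ be convex, let $g:X\times\R^p\to Z$ be $K$-convex, and fix a {\it level} $\ell\in\R\cup\{+\infty\}$. Let $B_\ell$ be the set of pairs $b=(\lambda,u^*)\in\R_+\times K^+$ with $\lambda+\|u^*\|\leq1$, where we require $\lambda=0$ if $\ell=+\infty$. Define
\begin{eqnarray}
L_\ell(z,b)&:=&\inf_{x\in X}\big\{\lambda(f(x,z)-\ell)+\langle u^*,g(x,z)\rangle\big\},\label{L}\\
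\varphi(z)&:=&\inf_{x\in X}\max\big\{f(x,z)-\ell,\ \dist(g(x,z),-K)\big\}.\label{phi}
\end{eqnarray}
By \eqref{dist}, the maximum in \eqref{phi} equals the maximum over $b\in B_\ell$ of the expression in braces in \eqref{L}. Thus $\varphi$ is finite, nonnegative and convex. The following result needs no constraint qualification.

\begin{pro}
Let $\sigma>0$ and $C:=\{\varphi<\sigma\}$.

{\rm(i)} If $C=\emptyset$, there is $b\in B_\ell$ with $L_\ell(z,b)\geq\sigma$ for all $z\in\R^p$.

{\rm(ii)} If $C\neq\emptyset$ and $a\in H\setminus\{0\}$, there are $b\in B_\ell$ and $\mu>0$ with
$$
L_\ell(z,b)\geq\sigma+\mu(\langle a,z\rangle-h(a))\quad\forall z\in\R^p.
$$
\end{pro}

{\bf Proof.} Let $A$ be an affine function with $A\leq\varphi$. The set $B_\ell$ is convex and weak$^*$ compact. The function
$$
\Gamma(b,(x,z)):=\lambda(f(x,z)-\ell)+\langle u^*,g(x,z)\rangle-A(z)
$$
is affine and weak$^*$ continuous in $b$ and convex in $(x,z)$, and $\inf_{(x,z)}\max_b\Gamma\geq0$. The minimax theorem gives $b\in B_\ell$ with $L_\ell(\cdot,b)\geq A$. Taking $A\equiv\sigma$ proves (i).

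In case (ii) the open set $C$ misses the half-space $\{\langle a,\cdot\rangle\geq h(a)\}$, so $\varphi\geq\sigma$ on it. This half-space has interior points, and Lagrange duality in $\R^p$ gives $\mu\geq0$ with $\varphi\geq\sigma+\mu(\langle a,\cdot\rangle-h(a))$ everywhere. Since $C\neq\emptyset$, we have $\mu>0$. Take this minorant for $A$. $\Box$

\section{Generalized Benders decomposition without compactness}

We now return to problem (VOP) and write $F:=(f,g)$. Our assumption (A) has three parts.

(A1) {\it $Y=T\times\ZZ^p$ with $T\neq\emptyset$ and $p\geq0$. The data are defined on $X\times T\times\R^p$, and for each $t\in T$ the function $f(\cdot,t,\cdot)$ is convex and $g(\cdot,t,\cdot)$ is $K$-convex.}

(A2) {\it $T$ is totally bounded for the (possibly infinite) pseudometric}
$$
d(t,t'):=\sup_{z\in\ZZ^p}d_H\big(F(X,t,z),F(X,t',z)\big).
$$

(A3) {\it A real number $\alpha_0\leq v^*$ is known.}

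Let $N_T(\sigma)$ be the largest number of points of $T$ with mutual distances at least $\sigma$. It is finite by (A2). If $X,Y$ are compact subsets of normed spaces and $F$ is continuous, as in \cite{WA}, then uniform continuity shows that (A) holds with $p=0$, $T=Y$ and $\alpha_0=\min f$.

For fixed $t$, formulas \eqref{L} and \eqref{phi} define functions $L_\ell(t,z,b)$ and $\varphi_{t,\ell}(z)$. Given a finite set $S$ of multipliers, the relaxed master problem at level $\ell$ is
$$
{\rm RMP}(S,\ell):\qquad{\rm find}\ (t,z)\in Y\ {\rm with}\ \ L_\ell(t,z,b)\leq0\ \ \forall b\in S.
$$
A constraint with $\lambda=0$ is a feasibility cut. One with $\lambda>0$ is the optimality cut $\ell\geq\inf_x\{f+\langle u^*/\lambda,g\rangle\}$. So this is the relaxed master problem of \cite{WA} with its objective variable fixed at $\ell$. We fix the level because a minimum over a noncompact $Y$ need not be attained.

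The algorithm keeps a list of pairs $(\bar t,\Pi)$. The polyhedron $\Pi\subset\R^p$ records the cuts generated at $\bar t\in T$ for the current level.

{\bf Algorithm 1} (Benders decomposition with cuts normalized by width)

{\bf Step 1}: Given $\varepsilon>0$, put $\sigma:=\varepsilon/8$, $\alpha:=\alpha_0$, $\beta:=\ell:=+\infty$, $i:=0$ and $S:=\emptyset$. Start with an empty list.

{\bf Step 2}: If ${\rm RMP}(S,\ell)$ is solvable, take any solution $(t,z)$ and go to {\bf Step 3}. If it is not and $\ell=+\infty$, stop and report infeasibility. If it is not and $\ell<+\infty$, put $\alpha:=\ell$ and go to {\bf Step 4}.

{\bf Step 3}: Select a listed pair $(\bar t,\Pi)$ with $z\in\Pi$. If there is none, append $(t,\R^p)$ to the list and select it. Put $\varphi:=\varphi_{\bar t,\ell}$ and $C:=\{\varphi<\sigma\}$.

{\bf(a)} If $C=\emptyset$, add to $S$ a multiplier given by Proposition 3.4(i), put $\Pi:=\emptyset$ and go to {\bf Step 2}.

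{\bf(b)} Otherwise test ${\rm R}(z,n)$ for $n=1,2,\dots$ as long as $n^p\tau_C(z)<1$. At the first solvable one, use Proposition 3.3(i) to obtain $\hat y=(\bar t,z')\in Y$ and $\hat x\in X$ with
\begin{equation}\label{inc}
f(\hat x,\hat y)<\ell+2\sigma,\qquad\dist(g(\hat x,\hat y),-K)<2\sigma.
\end{equation}
Put $\beta:=f(\hat x,\hat y)$ and go to {\bf Step 4}.

{\bf(c)} If no tested problem is solvable, take a deepest direction $a$ at $z$. Add to $S$ a multiplier given by Proposition 3.4(ii), replace $\Pi$ by $\Pi\cap\{\langle a,\cdot\rangle\leq h(a)\}$ and go to {\bf Step 2}.

{\bf Step 4}: If $\beta\leq\alpha+\varepsilon$, stop and return $(\hat x,\hat y)$ and $\alpha$. Otherwise put $i:=i+1$ and $\ell:=\alpha+\min\{(\beta-\alpha)/2,\,2^i\varepsilon\}$, empty the list and go to {\bf Step 2}.

Step 3 is well defined. If $\tau_C(z)=0$, the search in (b) succeeds by Proposition 3.3(iii). If $\tau_C(z)>0$, then $p\geq1$, the search is finite and a deepest direction exists. The algorithm uses neither $d$ nor any modulus of continuity. The optimization problems in Step 3 are convex, and we assume that they and the master problems are solved exactly. For $p\geq1$ they are larger than $P(y)$, since $z$ varies continuously in them.

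The next example explains why we change the multipliers and allow a tolerance in the constraint.

{\bf Example 4.1.} Let $Z=\R^3$ be Euclidean and $K=K^+=\{\zeta:\zeta_0\geq(\zeta_1^2+\zeta_2^2)^{1/2}\}$. Take
$$
X=[-1,3],\qquad Y=\ZZ,\qquad f(x,y)=x,\qquad g(x,y)=-(x+y,1,y).
$$
Problem $P(y)$ is feasible exactly when $y\geq-1$. It then has a Slater point, its value is $r-y>0$ with $r:=\sqrt{1+y^2}$, and its only optimal multiplier is $(1,-1/r,-y/r)$. So every hypothesis of \cite[Theorem 4.4]{WA} holds except compactness of $Y$. The optimality cut from $y$ is $\eta\geq(1+yy')/r-y'$, whose right side tends to $-\infty$ as $y'\to+\infty$. Feasibility cuts remove no $y'\geq-1$. Hence every master problem in the procedure of \cite{WA} is unbounded. If the valid bound $\eta\geq-1$ is added, its value stays at $-1$, while $v^*=0$. Assumption (A) holds, so Theorem 4.2 below applies to this problem.

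Now replace $X$ by $[-1,0]$, which makes the problem infeasible. Evaluating at $x=0$ gives $L_\ell(y,b)\leq-(u_0+u_2)y-u_1$ for $\ell\geq0$ and $u^*=(u_0,u_1,u_2)\in K^+$. Either $u_0+u_2>0$, or $u_0+u_2=u_1=0$. Thus every finite family of cuts is satisfied by all large $y$. There is neither a feasible point nor a finite proof of infeasibility by cuts.

We come to the convergence analysis. The work done while the counter equals $i$ is called {\it stage} $i$. Put $\Delta:=v^*-\alpha_0$ if (VOP) is feasible. Otherwise put $\Delta:=\max\{0,\beta_0-\alpha_0\}$, where $\beta_0$ is the first finite value of $\beta$, and $\Delta:=0$ if there is no such value.

\begin{pro}
Throughout Algorithm 1 we have $\alpha\leq v^*$, and a report of infeasibility is correct. At most $6+2\log_2(1+\Delta/\varepsilon)$ stages are started.
\end{pro}

{\bf Proof.} If $(x,y)$ is feasible and $f(x,y)\leq\ell$, then $y$ solves ${\rm RMP}(S,\ell)$. This proves the first sentence.

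Consider a stage $i\geq1$, so that $\beta-\alpha>\varepsilon$ at its start. If it ends, it either raises $\alpha$ to $\ell$ or brings $\beta$ below $\ell+\varepsilon/4$. In both cases the gap $\beta-\alpha$ decreases. Hence the stages that start with $2^i\varepsilon<(\beta-\alpha)/2$ are the stages $1,\dots,I$ for some finite $I\geq0$. If one of them lowers $\beta$, the new gap is less than $2^i\varepsilon+\varepsilon/4$, which forces $i=I$. So for $I\geq2$, stage $I-1$ raises $\alpha$ to a value between $\alpha_0+2^{I-1}\varepsilon$ and $\min\{v^*,\beta_0\}$. In all cases $I\leq1+\log_2(1+\Delta/\varepsilon)$.

If stage $I+1$ is started, the gap is then at most $2^{I+2}\varepsilon$. From that point $\ell=(\alpha+\beta)/2$, and each stage at least halves $\beta-\alpha-\varepsilon/2$. After $I+3$ such stages the gap is at most $\varepsilon$. With stage 0, the total is at most $2I+4$. $\Box$

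\begin{them}
Suppose that {\rm(A)} holds and let $\varepsilon>0$. Whatever choices are made in Steps 2 and 3, Algorithm 1 stops after finitely many steps. It either reports correctly that {\rm(VOP)} is infeasible, or returns $(\hat x,\hat y)\in X\times Y$ and $\alpha\leq v^*$ with
$$
\dist(g(\hat x,\hat y),-K)<\varepsilon,\qquad f(\hat x,\hat y)\leq\alpha+\varepsilon.
$$
Suppose further that an integer $Q\geq1$ satisfies
\begin{equation}\label{Q}
\|F(x,t,z)-F(x,t,z')\|\leq\varepsilon/8
\end{equation}
for all $x\in X$, $t\in T$ and $z,z'\in\R^p$ with $\|z-z'\|_\infty\leq1/Q$. Then the number of master problems is at most
\begin{equation}\label{bound}
\Big(1+N_T(\varepsilon/8)\,(9p)^p\,Q^{p(p-1)/2}\Big)\big(6+2\log_2(1+\Delta/\varepsilon)\big).
\end{equation}
\end{them}

{\bf Proof.} The properties of the output follow from \eqref{inc}, Step 4 and Proposition 4.1. By the same proposition it remains to bound the length of one stage.

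We first bound the length of the list. Let $(t,z)$ solve the current master problem, and let $(\bar t,\Pi)$ be a listed pair with $d(t,\bar t)<\sigma$. Every $b\in S$ has $\lambda+\|u^*\|\leq1$, so
$$
L_\ell(\bar t,z,b)\leq L_\ell(t,z,b)+d(t,\bar t)<\sigma.
$$
By Proposition 3.4(i), case (a) has not occurred for this pair. By Proposition 3.4(ii), $\langle a,z\rangle<h(a)$ for every direction $a$ used for this pair in case (c). Hence $z\in\Pi$. A new pair is therefore appended only when $t$ is at distance at least $\sigma$ from every listed $\bar t$. So the list has at most $N_T(\sigma)$ members.

Next fix a listed pair. Its function $\varphi$ and its set $C$ do not change during the stage. If $C=\emptyset$, the pair produces one cut and is never selected again. If $C\neq\emptyset$ and $p=0$, it produces no cut. Let $C\neq\emptyset$ and $p\geq1$, and let $z_1,z_2,\dots$ be the points at which case (c) occurs for this pair, with directions $a_1,a_2,\dots$. Since $z_k\in\Pi$ when the pair is selected, $\langle a_j,z_k\rangle\leq h(a_j)$ for $j<k$.

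Take $n$ and $\tau_0$ from Proposition 3.3(iii). If $\tau_C(z_k)<\tau_0$, then $n^p\tau_C(z_k)<1$ and ${\rm R}(z_k,n)$ is solvable, so the search in (b) would have succeeded. Thus $\tau_C(z_k)\geq\tau_0$ for all $k$, and the sequence is finite by Proposition 3.2. Every master problem of a stage, except the last, is followed by a cut. Hence each stage is finite.

Under \eqref{Q} we have $\varphi(z+e)\leq\varphi(z)+\sigma$ for $\|e\|_\infty\leq1/Q$. By Proposition 3.3(ii) we may then take $n=Q$ and $\tau_0=Q^{-p}$. Proposition 3.2 shows that each pair produces at most $(9p)^pQ^{p(p-1)/2}$ cuts. This gives the first factor in \eqref{bound}. $\Box$

{\bf Remark 4.1.} Condition \eqref{Q} holds automatically if one accepts a tolerance on integrality. Let $f$ be any convex function on any convex set $X\subset E\times\R^p$, and let $x_I$ denote the last $p$ coordinates of $x$. Express the requirement $x_I\in\ZZ^p$ by $g(x,z)=x_I-z$ and $K=\{0\}$, with the maximum norm. Then $N_T=1$ and $Q=\lceil8/\varepsilon\rceil$, so \eqref{bound} depends on $f$ and $X$ only through $\Delta$.

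We now recover the stopping test of \cite{WA}, which yields an exactly feasible point. Case (i) below includes the hypotheses of \cite[Theorem 4.4]{WA}, and case (ii) allows unbounded $X$ and $Y$.

\begin{them}
Suppose that one of the following holds.

{\rm(i)} $X,Y$ are compact subsets of normed spaces, $f,g$ are continuous, and for every optimal solution $(\bar x,\bar y)$ of {\rm(VOP)} there is $\tilde x\in X$ with $g(\tilde x,\bar y)\in-{\rm int}(K)$.

{\rm(ii)} Assumption {\rm(A)} holds, and there is $R$ such that every $P(y)$, $y\in Y$, has an optimal solution and an optimal Lagrange multiplier of norm at most $R$.

Run Algorithm 1 with tolerances $2^{-j}$, $j=1,2,\dots$, and denote its outputs by $(x_j,y_j)$ and $\alpha_j$. Then for every $\varepsilon>0$, some run either reports infeasibility or satisfies $v(y_j)\leq\alpha_j+\varepsilon$. In the latter case a solution of $P(y_j)$ is feasible and $\varepsilon$-optimal for {\rm(VOP)}.
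\end{them}

{\bf Proof.} Assume that no run reports infeasibility.

(i) Pass to a subsequence along which $(x_j,y_j)\to(\bar x,\bar y)$. The limit is feasible, and $f(x_j,y_j)-2^{-j}\leq\alpha_j\leq v^*$. Hence the limit is optimal and $\alpha_j\to v^*$. For small $s>0$ the point $x:=(1-s)\bar x+s\tilde x$ satisfies $g(x,\bar y)\in-{\rm int}(K)$ and $f(x,\bar y)<v^*+\varepsilon$. By continuity, for large $j$ it is feasible for $P(y_j)$ and $f(x,y_j)<\alpha_j+\varepsilon$.

(ii) Let $u_j^*$ be such a multiplier for $P(y_j)$. By \eqref{dist},
$$
v(y_j)\leq f(x_j,y_j)+\langle u_j^*,g(x_j,y_j)\rangle\leq\alpha_j+(1+R)2^{-j}.\quad\Box
$$

{\bf Remark 4.2.} Some rule for selecting cuts is needed even in the compact case. The procedure of \cite{WA} admits any violated feasibility cut, while the proof of \cite[Theorem 4.4]{WA} treats only feasible iterates. Let $X=\{0\}$, $K=\R^2_+$ and $Y=\{0,2\}\cup\{s_j:j\geq0\}$ with $s_j:=2-2^{-j}$. Put $f=4$, $g=(-1,-1)$ at $y=0$, and $f=y$, $g=(1,-y)$ elsewhere. All hypotheses of that theorem hold. Start from $y=0$ with initial feasibility multiplier $(0,1)$, and at $s_j$ use the feasibility multiplier proportional to $(s_{j+1},1)$. The master then returns $s_0,s_1,s_2,\dots$, and the gap always exceeds $2$.

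For finitely many scalar constraints, the structure of $Y$ can be abandoned altogether if the data have bounded oscillation in $x$.

\begin{them}
Let $Y$ be an arbitrary nonempty set, let $Z=\R^m$ carry the maximum norm, and let $K=\R^m_+$. Suppose that {\rm(A3)} holds and that
$$
\Omega:=\sup\{\|F(x,y)-F(x',y)\|:x,x'\in X,\ y\in Y\}<+\infty.
$$
Fix $x_0\in X$ and an integer $n>8(m+1)\Omega/\varepsilon$. Run Algorithm 1 with $p=0$ and $T=Y$. Before adding a multiplier generated at $y$, round each of its coordinates to a multiple of $1/n$: upward if the corresponding coordinate of $(f(x_0,y)-\ell,g(x_0,y))$ is nonnegative, and downward otherwise. Then the algorithm stops, with an output as in Theorem 4.2, after at most $(n+1)^{m+1}+6+2\log_2(1+\Delta/\varepsilon)$ master problems.
\end{them}

{\bf Proof.} Rounding preserves nonnegativity and zero coordinates, so Proposition 4.1 remains valid. Since $p=0$, cuts arise only in case (a), at the current master solution $y$, and there $L_\ell(y,b)\geq\sigma$. Let $b'$ be the rounded multiplier. Replacing $b$ by $b'$ does not decrease the expression in braces in \eqref{L} at $x_0$. So it decreases that expression by at most $(m+1)\Omega/n<\sigma$ at any $x\in X$. Hence $L_\ell(y,b')>0$, which shows that $b'\notin S$. There are at most $(n+1)^{m+1}$ possible values of $b'$, and each master problem not followed by a cut ends a stage. $\Box$

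The last two examples concern the hypotheses of Theorem 4.2 and its exponent.

{\bf Example 4.2.} Let $Z$ and $K$ be as in Example 4.1, $X=\{0\}$, $f=0$ and
$$
g=-(s-1,\ s\cos\theta,\ s\sin\theta).
$$
Then $\dist(g,-K)\geq1/\sqrt2$ for all $s,\theta\in\R$. For nonzero $u^*\in K^+$, the number $u_0+u_1\cos\theta+u_2\sin\theta$ is positive for all but at most one $\theta$ modulo $2\pi$. Given finitely many cuts, there is therefore an arc of angles on which all of them hold for all large $s$, at every level $\ell\geq0$. Consequently, in each of the following cases there is no $\frac12$-feasible point, and no finite family of cuts proves infeasibility.

(a) Take $\theta\in T=[0,2\pi]$ and $s\in\ZZ$. So (A2) cannot be replaced by compactness of $T$ and continuity of the data.

(b) Take $s\in\ZZ$ and $\theta=\log(1+|s|)$. So convexity in $z$ cannot be replaced by Lipschitz continuity. Since $\Omega=0$, Theorem 4.4 also fails for this cone.

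(c) Take instead $g(y)=-y$ and $Y=\{y\in\ZZ^3:\dist(y,K)\geq1\}$. For $\theta$ in the arc, a rational vector outside $K$ and close to $(1,\cos\theta,\sin\theta)$ has large multiples in $Y$ that satisfy all the cuts. So $\ZZ^p$ cannot be replaced by an arbitrary subset.

{\bf Example 4.3.} For Algorithm 1 the exponent of $Q$ must be quadratic in $p$. Let $p=2r\geq4$, $n\geq2$ and $\gamma:=n^{1-r}$. Let $X_1\subset\R^r$ be the Euclidean ball of radius $R$ about the origin, and put
$$
X_2:=\{s(1,n^{-1},\dots,n^{1-r}):1/2\leq s\leq n^{r-1}/2\}.
$$
Take $X=X_1\times X_2$, $Y=\ZZ^p$, $f=0$, $K=\{0\}$ and $g(x,z)=4n\sigma(z-x)$, with the maximum norm. Then \eqref{Q} holds with $Q=4n$. Every point of $X_2$ has a coordinate in $[1/(2n),1/2]$. Hence $\varphi\geq2\sigma$ on $\ZZ^p$, and stage 0 lasts until the master is infeasible.

Here $C=X_1'\times X_2'$, where $X_i'$ is the open $1/(4n)$-neighborhood of $X_i$. By Proposition 3.1(ii), the origin has depth at most $1/(n^{r-1}-1)\leq2\gamma$ with respect to $X_2'$. For large $R$, every $k\in\ZZ^r$ with $(1+6\gamma)R\leq\|k\|_2\leq(1+7\gamma)R$ has depth greater than $2\gamma$ with respect to $X_1'$. Both $h$ and $w$ are sums over the two factors, so a deepest direction at $(k,0)$ has the form $(a,0)$. Since $L_\ell(\cdot,b)$ is affine, the resulting cut is a half-space with normal $(a,0)$ that contains $X$. Among the points $(k,0)$ above, it removes only those with $k$ within an angle $O(\sqrt\gamma)$ of $a$. For large $R$ the directions of these $k$ are $\sqrt\gamma$-dense in the sphere. So the master can return at least $c_pQ^{(p-2)^2/8}$ of them, this being the order of $\gamma^{-(r-1)/2}$, where $c_p>0$ depends only on $p$.

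\section{Conclusions}

When cuts are normalized by width, generalized Benders decomposition for (VOP) terminates without compact domains, a constraint qualification or bounded multipliers, and it admits unbounded integer variables. For data that are uniformly continuous in those variables, the number of master problems obeys \eqref{bound}, which involves no bound on the variables. Exact feasibility is recovered under either condition of Theorem 4.3. Our estimates count master problems and say nothing about the cost of solving them. Example 4.3 shows that, for large $p$, the exponent in \eqref{bound} is correct for Algorithm 1 up to a factor of about four. We do not claim that it is optimal among all rules for selecting cuts.

\begin{thebibliography}{99}

\bibitem{BO} M. Baes, T. Oertel and R. Weismantel, {\it Duality for mixed-integer convex minimization}, Math. Program., 158 (2016), pp. 547--564.

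\bibitem{BC} A. Basu, M. Conforti, G. Cornu\'ejols and G. Zambelli, {\it Maximal lattice-free convex sets in linear subspaces}, Math. Oper. Res., 35 (2010), pp. 704--720.

\bibitem{BJ} A. Basu, H. Jiang, P. Kerger and M. Molinaro, {\it Information complexity of mixed-integer convex optimization}, arXiv:2308.11153.

\bibitem{B} J. F. Benders, {\it Partitioning procedures for solving mixed-variables programming problems}, Numer. Math., 4 (1962), pp. 238--252.

\bibitem{Du} R. M. Dudley, {\it Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory, 10 (1974), pp. 227--236.

\bibitem{Fa} K. Fan, {\it Minimax theorems}, Proc. Nat. Acad. Sci. U.S.A., 39 (1953), pp. 42--47.

\bibitem{FS} M. Fischetti, D. Salvagnin and A. Zanette, {\it A note on the selection of Benders' cuts}, Math. Program., 124 (2010), pp. 175--182.

\bibitem{Ge} A. M. Geoffrion, {\it Generalized Benders decomposition}, J. Optim. Theory Appl., 10 (1972), pp. 237--260.

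\bibitem{Ho} W. W. Hogan, {\it Applications of a general convergence theory for outer approximation algorithms}, Math. Program., 5 (1973), pp. 151--168.

\bibitem{HT} M. Hosseini and J. Turner, {\it Deepest cuts for Benders decomposition}, arXiv:2110.08448.

\bibitem{Jo} F. John, {\it Extremum problems with inequalities as subsidiary conditions}, in Studies and Essays Presented to R. Courant, Interscience, New York, 1948, pp. 187--204.

\bibitem{Ka} G. K. Kamenev, {\it A class of adaptive algorithms for approximating convex bodies by polyhedra}, Comput. Math. Math. Phys., 32 (1992), pp. 114--127.

\bibitem{KP} L. Khachiyan and L. Porkolab, {\it Integer optimization on convex semialgebraic sets}, Discrete Comput. Geom., 23 (2000), pp. 207--224.

\bibitem{KM} B. Kocuk and D. A. Mor\'an R., {\it On subadditive duality for conic mixed-integer programs}, arXiv:1808.10419.

\bibitem{La} G. Lan, {\it Complexity of stochastic dual dynamic programming}, arXiv:1912.07702.

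\bibitem{LY} M. Lubin, E. Yamangil, R. Bent and J. P. Vielma, {\it Polyhedral approximation in mixed-integer convex optimization}, arXiv:1607.03566.

\bibitem{Sc} W. M. Schmidt, {\it Diophantine Approximation}, Lecture Notes in Math. 785, Springer, Berlin, 1980.

\bibitem{TK} E. Tamm and J. Kronqvist, {\it Separation, constraint qualifications, and cycling in outer approximation}, arXiv:2606.26897.

\bibitem{WA} Z. Wei and M. M. Ali, {\it Generalized Benders decomposition for one class of MINLPs with vector conic constraint}, arXiv:1506.08091.

\bibitem{ZS} S. Zhang and X. A. Sun, {\it Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization}, arXiv:1912.13278.

\end{thebibliography}

\end{document}
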